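# Wide Sigmoid Networks Have Sub-Optimal Local Minima on Typical Data Unless the Problem Is Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Are the sub-optimal local minima of wide networks with smooth activations an artifact of adversarial labels? In the known examples the labels are built around the weights, so one may hope that sampled data behave better.

We show that they do not. For sigmoid and tanh networks of any depth, we prove a zero-one law for binary classification. If the classes are linearly separable, a wide network has no local minimum. For every other labeling rule, noisy or not, with probability tending to one the sample has a sub-optimal local minimum at all widths simultaneously. In high dimension $d$, for regression as well as classification, $O(d)$ samples suffice when the rule is not close to linear, and this order is optimal. With noisy labels, such minima of 1-hidden-layer networks occur near every risk level between that of the Bayes predictor and that of the best constant.

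## 1 Introduction

A common explanation for the success of wide neural networks is that width removes bad local minima. Yu and Chen [1] stated this as a theorem for 1-hidden-layer sigmoid networks. Ding, Li and Sun [2] refuted it. For generic inputs and $N\gtrsim d^2/2$ samples, they constructed labels for which networks of any width and depth have a sub-optimal local minimum. These labels form a null set. For one-dimensional inputs and one hidden layer, they enlarged it to a small open set.

This settles the worst case, but training sets are sampled rather than designed. The authors of [2] point out that a negative example need not be typical, and they ask whether a deep sigmoid network with randomly perturbed labels could be free of bad local minima. The survey [3] raises the same question for label smoothing. There was reason for hope. A local minimum survives the duplication of a neuron only if a certain $(d+1)\times(d+1)$ matrix of residuals is semidefinite [4, 5], and a sum of rank-one matrices with random signs rarely is.

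We show that this rare event does occur, because a neuron has exponentially many places in which to look for it.

### 1.1 Our Contributions

We study sigmoid and tanh networks trained on $N$ independent samples in dimension $d$.

- Our first result is a zero-one law for classification, valid at every depth and for every $d\ge2$. Wide networks are free of bad local minima on large samples exactly when the classes are linearly separable, that is, when no hidden layer is needed.
- Our second result finds the sample size at which bad local minima appear. If $d$ is large and the labels are not close to linear, then $N\ge Cd$ samples produce exponentially many of them, at all widths, with overwhelming probability. For $N\le d+1$, wide networks have none.
- Our third result describes where they are. With noisy labels, the neurons of a 1-hidden-layer network can be trapped near any prescribed hyperplanes, however many extra neurons are supplied.

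### 1.2 Discussions

**Random perturbation does not help.** Adding bounded zero-mean noise to the labels, or smoothing them, preserves the hypothesis of our second result. So neither remedy considered in [2, 3] removes bad local minima.

**Relation to training.** Our minima are not strict, in agreement with the absence of bad basins and valleys [6, 7]. They still attract. The loss is analytic, so gradient flow started near a local minimum converges to a point with the same loss [8]. We do not claim that standard initializations are likely to land there.

### 1.3 Notation, Terminology and Organization

A network is *wide* if each hidden layer has at least $N$ neurons. The empty set and the whole space count as half-spaces. We write $a_\pm=\max(\pm a,0)$ for real $a$, $\gamma$ for the standard Gaussian measure, and $\gamma_1$ for its one-dimensional density. For functions on $\mathbb R^d$, $\|\cdot\|$ is the norm of $L^2(\gamma)$. For functions on $\mathbb R$, $\|\cdot\|_1$ refers to Lebesgue measure.

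Section 2 reviews related works and Section 3 gives the model. Section 4 states the results. Sections 5 and 6 outline and give the main proofs, and Section 7 concludes. The remaining proofs are in the appendices.

## 2 Related Works

### 2.1 Examples of Sub-Optimal Local Minima

**Activations with an affine piece.** Such networks can imitate a linear model on an open set of weights. This gives bad local minima for all non-affine labels [9, 10, 11]. The argument is unavailable for analytic non-linear activations.

**Smooth activations.** The existing examples use designed data [2, 9, 12] or a designed population [7]. To our knowledge, none covers wide networks on a typical sample, even with purely random labels. Table 1 gives a comparison.

*Table 1: Bad local minima at arbitrarily large width.*

| Reference | Activation | Hidden layers | Labels | Sample size |
|---|---|---|---|---|
| [11] | has an affine piece | any | any non-affine | any |
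| [7] | general | 1 | designed | population |
| [2, Thm 1] | smooth | any | designed, null set | $N\gtrsim d^2/2$ |
| [2, Thm 3] | sigmoid | 1 | designed, open set | $d=1$, $N>5$ |
| Theorem 1 | sigmoid, tanh | any | sampled, any non-linear rule | $N\to\infty$ |
| Theorem 2 | sigmoid, tanh | any | sampled, far from linear | $N\ge Cd$ |

**Limitations.** We treat two activations, scalar outputs and bounded labels. Unlike [2], we give the output a bias. Our constants depend on the depth and are not explicit.

### 2.2 Other Related Works

**Neuron splitting.** The idea of carrying a local minimum into a wider network by duplicating neurons is due to Fukumizu and Amari [4]. It was extended to deep networks in [12] and refined in [5]. Lemma 1 is a form of this idea, proved with the half-space argument of [2]. Lemma 2 extends to all depths the linear system in the proof of [2, Thm 3].

**Separable data.** Positive results for separable or linearly independent data go back to Gori and Tesi [13]; see also [14]. Proposition 1 is a short variant. The new part of Theorem 1 is that separability is necessary.

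**Random landscapes.** Critical points of single-neuron models have been counted by the Kac–Rice method [15]. We instead compare the sample with a planted one, following Achlioptas and Coja-Oghlan [16]. Boosting a second moment bound by concentration is an idea of Frieze [17]. Lemma 6 is in the spirit of the equator sampling theorem of Klartag and Regev [18].

## 3 Network Model

### 3.1 Network Structure

A network with $H\ge1$ hidden layers of widths $d_1,\dots,d_H$ computes

$$t_0=x,\qquad t_h=\sigma(W_ht_{h-1}+\mathbf b_h),\qquad f_\Theta(x)=W_{H+1}t_H+b_{H+1}\in\mathbb R .$$

We take $\sigma=\tanh$. The sigmoid equals $(1+\tanh(z/2))/2$, so an invertible linear change of the weights transfers every result to it.

### 3.2 Training Data

The samples $(x_n,y_n)$, $1\le n\le N$, are drawn independently from a law $\mu$ on $\mathbb R^d\times[-1,1]$. We assume throughout that $x$ has a bounded density $p$ with respect to some non-degenerate Gaussian measure. This includes Gaussian mixtures and all bounded densities with bounded support. The first layer absorbs affine changes of $x$, so we take this Gaussian to be $\gamma$.

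### 3.3 Training Loss

The empirical loss is

$$E(\Theta)=\sum_{n=1}^N\ell(f_\Theta(x_n),y_n),\qquad \ell(f,y)=\Psi(f)-yf .$$

We allow two choices. The choice $\Psi(f)=f^2/2$ is the *quadratic loss*, up to a term free of $\Theta$. The choice $\Psi(f)=\log(2\cosh f)$ is the *logistic loss*, equal to $\log(1+e^{-2yf})$ when $y=\pm1$. The *residuals* of $f$ are $r_n=\Psi'(f(x_n))-y_n$.

Given the sample and $H$, call a function *$k$-persistent* if it is computed at a sub-optimal local minimum of every network whose $H$ hidden layers all have more than $k$ neurons. *Persistent* means 1-persistent.

## 4 Main Theorems and Discussions

### 4.1 A Zero-One Law

A problem with $y=\pm1$ is *linear* if for some half-space $U$, almost surely, $y=1$ exactly when $x\in U$.

**Theorem 1.** *Consider the logistic loss with $y=\pm1$, any $H$ and any $d\ge2$. Suppose that $\{p>0\}$ is an open convex set.*

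*(a) If the problem is linear, then for every $N$, almost surely, no wide network has a local minimum.*

*(b) Otherwise, with probability tending to one as $N\to\infty$, there is a persistent function.*

In (a) the infimum of the loss is not attained. In (b) the widths may be chosen after seeing the sample, and may exceed $N$ by any amount. The labeling rule need only be measurable.

### 4.2 Linearly Many Samples Suffice

**Assumption 1.** *We have $p\le1/\varepsilon$. With $\bar y=\mathbb Ey$, every half-space $U$ satisfies*

$$\mathbb E\big[(\bar y-y)_+\mathbf 1_U(x)+(y-\bar y)_+\mathbf 1_{U^c}(x)\big]\ge\varepsilon .$$

The inequality says that no half-space predicts the sign of $y-\bar y$ almost perfectly. It holds for any non-constant labels independent of $x$. It holds with $\varepsilon=2\varepsilon_0^2$ for binary labels on which every linear classifier has error at least $\varepsilon_0$. By Jensen's inequality, zero-mean label noise can only increase its left side.

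**Theorem 2.** *For every $\varepsilon>0$ and $H$ there are $C,c>0$ such that the following holds for either loss. Suppose that Assumption 1 holds, $d\ge C$ and $N\ge Cd$. Then, with probability at least $1-(d/N)^{cd}$, there are at least $(N/d)^{cd}$ distinct persistent functions.*

The neurons in our construction have weights of norm $O(N/d)$, so they stay bounded when $N$ is proportional to $d$. The next result shows that the order $d$ is optimal, and also proves Theorem 1(a).

**Proposition 1.** *At any local minimum of a wide network there are $a_n>0$ with $\sum_na_nr_n(1,x_n)=0$. Hence every local minimum is global if the inputs are affinely independent. For the logistic loss on strictly linearly separable data with $y_n=\pm1$, there is no local minimum.*

### 4.3 Bad Local Minima at Every Risk Level

In this subsection $H=1$, $d\ge2$, $x\sim\gamma$, $y=\pm1$, and the loss is logistic. Given unit vectors $u_j$ and offsets $b_j$, put

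$$S(x)=\big(1,\operatorname{sign}(u_1\cdot x-b_1),\dots,\operatorname{sign}(u_k\cdot x-b_k)\big).$$

Let $v^\circ=(v_0^\circ,\dots,v_k^\circ)$ minimize the population risk $\mathbb E\,\ell(v\cdot S,y)$. Call the hyperplanes *$\varepsilon$-regular* if $\mathbb E SS^\top\succeq\varepsilon I$ and $\|v^\circ\|_1\le1/\varepsilon$, and if $|b_j|\le1/\varepsilon$ and $|v_j^\circ|\ge\varepsilon$ for $j\ge1$. Their positions need not be optimal in any sense.

**Theorem 3.** *For every $\varepsilon>0$ and $k\ge1$ there are $C,c>0$ with the following property. Suppose that $\mathbb P(y=\pm1\mid x)\ge\varepsilon$, the $k$ hyperplanes are $\varepsilon$-regular, and $N\ge Cd$. Then, with probability at least $1-(d/N)^{cd}$, there is a $k$-persistent $f$ with $\|f-v^\circ\cdot S\|\le\varepsilon$.*

**Corollary 1.** *Fix such a noisy problem and $\eta>0$. Fix $R$ strictly between the Bayes risk and the risk of the best constant. For some $k$, with probability tending to one, there is a $k$-persistent function whose population risk is within $\eta$ of $R$.*

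## 5 Proof Overview

A neuron of steepness $\tau$ reacts only to the samples in a slab of thickness about $1/\tau$. Suppose that the slab holds about $L\gg d$ samples, and that their residuals follow a suitable profile across it. Then the neuron is trapped, and so is any number of copies of it. An algebraic independence argument gives one profile that traps all $H$ layers at once.

We first *plant* this profile by raising the density of $\mu$ inside the slab. The added mass must not push the neuron to rotate. It must therefore come from two sub-populations that have opposite residuals and the same barycenter. By convex duality, these exist when the residual signs are not linearly separable on the slab.

We then remove the planting. A given slab shows the profile by chance with probability $e^{-O(L)}$, while there are $\tau^{\Omega(d)}$ nearly disjoint slabs. For $L$ a small multiple of $d\log(N/d)$, some slab of the true sample looks planted. The requirement $L\gg d$ becomes $N\ge Cd$.

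## 6 Proof of Theorems 1 and 2

### 6.1 Preliminaries

The lemmas of this subsection are proved in Appendices C–G.

A *paired chain* computes the scalars

$$t_h=\tfrac12\big[\sigma(z_h+e_h)+\sigma(z_h-e_h)\big],\qquad 1\le h\le H .$$

Here $z_1,e_1$ are affine functions of $x$, and for $h\ge2$, $z_h,e_h$ are affine functions of $t_{h-1}$. The parameters are the coefficients of these functions. If all $e_h$ vanish we call it a *chain*.

**Lemma 1.** *Let $k=1$ or $H=1$, and let the inputs be distinct. Let $f=v_0+\sum_{j=1}^kv_jg_j$, where $v_j>0$ and $g_j$ is the output of a chain whose $z_2,\dots,z_H$ have positive slopes. Suppose that the residuals of $f$ sum to zero. Suppose also that $\sum_nr_nt_H(x_n)$, as a function of the paired chain parameters with $r_n$ fixed, has value zero, gradient zero and positive definite Hessian at each $g_j$. Then $f$ is $k$-persistent.*

A *frame* of steepness $\tau$ consists of a function $s(x)=\tau(u\cdot x-b)$, with $|u|=1$, and a center $\bar x$. Let $x'$ be the projection of $x-\bar x$ on $u^\perp$. A frame gives affine coordinates $\theta=(\alpha,\xi,\xi')\in\mathbb R^{4H}\times u^\perp\times u^\perp$ on paired chains. Namely, put $t_0=s$ and

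$$z_h=(1+\alpha_{h1})t_{h-1}+\alpha_{h2},\qquad e_h=\alpha_{h3}t_{h-1}+\alpha_{h4},$$

and add $\xi\cdot x'$ to $z_1$ and $\xi'\cdot x'$ to $e_1$. For $|\theta|\le1/4$ we have $t_H=F_\alpha(t_1)$ with $F_\alpha$ strictly increasing. We normalize the output as

$$G(x;\theta)=\frac{2t_H-F_\alpha(1)-F_\alpha(-1)}{F_\alpha(1)-F_\alpha(-1)}\in[-1,1].$$

Then $G(x;0)=g(s)$, where $g$ is odd and increasing with limits $\pm1$. When $\xi=\xi'=0$ we write $G(s;\alpha)$.

For $\eta=(\alpha,\xi,\xi')$ let $|\eta|_x=|\alpha|(1+|s|)+|\xi\cdot x'|+|\xi'\cdot x'|$. For $|\theta|\le1/4$ and $1\le j\le3$, the chain rule gives

$$\big|\nabla^jG(x;\theta)[\eta_1,\dots,\eta_j]\big|\le C_H\,|\eta_1|_x\cdots|\eta_j|_x .\tag{1}$$

Moreover,

$$\text{if } |\theta|_x\le\tfrac{1+|s|}4,\text{ then (1) gains a factor } e^{-|s|},\text{ and } |G-\operatorname{sign}s|\le C_He^{-|s|}.\tag{2}$$

Indeed, $z_1\pm e_1$ are then within $(1+|s|)/2$ of $s$. So $t_1-\operatorname{sign}s$ and the derivatives of $\sigma$ at $z_1\pm e_1$ are $O(e^{-|s|})$. Also, $G$ is a smooth function of $(t_1,\alpha)$ that equals $\pm1$ at $t_1=\pm1$ for every $\alpha$.

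At $\theta=0$ the derivatives have the form

$$\begin{aligned}\nabla G[\eta]&=\nabla_\alpha G(s;0)[\alpha]+(\text{linear in }x'),\\ \nabla^2G[\eta,\eta]&=\nabla_\alpha^2G(s;0)[\alpha,\alpha]+(\text{linear in }x')+J(s)(\xi\cdot x')^2+\tilde J(s)(\xi'\cdot x')^2 .\end{aligned}\tag{3}$$

Here $J=\partial^2_{\alpha_{12}}G(s;0)$ and $\tilde J=\partial^2_{\alpha_{14}}G(s;0)$ are odd in $s$. There is no term mixing $\xi$ and $\xi'$, since $G$ is even in $e_1$. For $|\eta|=1$, each line of (3) is a sum of boundedly many terms $\varphi(s)P$. In each term $P$ is a polynomial of degree at most two on $u^\perp$, and $|\varphi|\le C_H\omega$, where

$$\omega(s)=(1+|s|)^3e^{-|s|}.$$

**Lemma 2.** *There is a bounded, compactly supported $\psi:\mathbb R\to\mathbb R$, depending only on $H$, with $\int\psi\,\nabla_\alpha G(s;0)\,ds=0$ and $\int\psi\,\nabla^2_\alpha G(s;0)\,ds\succeq I$.*

In particular $\int\psi J\ge1$ and $\int\psi\tilde J\ge1$. The next lemma turns conditions on expectations into a local minimum.

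**Lemma 3.** *Fix $B,H,k$ with $k=1$ or $H=1$. For every sufficiently small $\beta>0$ there are $K,\delta>0$ with the following property.*

*Take $k$ frames $s^{(j)}$ of steepness $\tau$, with centers of norm at most $B$ and normalized outputs $G_j$. Take $v^\circ\in\mathbb R^{k+1}$ with $\|v^\circ\|_1\le B-2$, and put*

$$S=(1,\operatorname{sign}s^{(1)},\dots,\operatorname{sign}s^{(k)}),\qquad r=\Psi'\Big(v_0^\circ+\sum_{j\ge1}v_j^\circ g(s^{(j)})\Big)-y .$$

*Let $Kd\le L\le N/K$. Let $\nu$ be a law on $\mathbb R^d\times[-1,1]$ whose input marginal is at most $(BL\tau/N)\gamma$, and suppose that for all $j$*

$$\big|\mathbb E_\nu[r\nabla G_j(x;0)]\big|\le\frac{\beta L}N,\qquad \mathbb E_\nu[r\nabla^2G_j(x;0)]\succeq\frac L{BN}I,\tag{4}$$

$$\big|\mathbb E_\nu[(\Psi'(v^\circ\cdot S)-y)S]\big|\le\beta^2,\qquad \mathbb E_\nu SS^\top\succeq I/B .\tag{5}$$

*Then, outside an event of $\nu^N$-probability $e^{-\delta L}$, either of the conditions*

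- *(i) $v_j^\circ\ge1/B$ for all $j\ge1$;*
- *(ii) $k=1$, $v_1^\circ=0$ and $\sum_n(\hat y-y_n)g(s^{(1)}(x_n))<0$, where $\hat y=\frac1N\sum_ny_n$,*

*implies that some $f=v_0+\sum_jv_jG_j(\cdot\,;\theta_j)$ is $k$-persistent. Here $\|v-v^\circ\|_1\le\beta$, $v_j>0$ for $j\ge1$, and each $\theta_j$ is a chain with $|\theta_j|\le1/4$.*

For a bounded function $\rho(x,y)\ge0$, the *planted law* is $\mu_\rho=(1+\rho)\mu/(1+\mathbb E\rho)$. Expectations without a subscript refer to $\mu$.

**Lemma 4.** *For all $\Lambda\ge1$ and $\delta>0$ there are $c_1\in(0,1)$ and $L_0$ with the following property. Let $L\ge L_0$ and $M=\lceil e^{\Lambda^2L}\rceil$. Suppose that $\rho_1,\dots,\rho_M$ satisfy*

$$0\le\rho_i\le\Lambda,\qquad \mathbb E\rho_i\le\Lambda L/N,\qquad \mathbb E\rho_i\rho_j\le c_1L/N\quad(i\ne j).$$

*If events $\mathcal E_i$ satisfy $\mu_{\rho_i}^N(\mathcal E_i)\ge1-e^{-\delta L}$ for all $i$, then $\mu^N(\bigcup_i\mathcal E_i)\ge1-e^{-c_1L}$.*

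**Lemma 5.** *Let $p_\pm\ge0$ be bounded functions with $\int_Up_+\,d\gamma+\int_{U^c}p_-\,d\gamma\ge\varepsilon$ for all half-spaces $U$. Then there are functions $0\le q_\pm\le p_\pm$ such that $q_+\gamma$ and $q_-\gamma$ have the same mass, at least $\varepsilon/2$, and the same barycenter.*

**Lemma 6.** *There is a sequence $\delta_d\to0$ with the following property. For large $d$ and each $q\in L^2(\gamma)$, there is a function $\Delta\ge0$ on the unit sphere, with mean at most $\delta_d\|q\|$, such that*

$$\Big|\int\varphi(u\cdot x)Pq\,d\gamma-\int\varphi\gamma_1\int Pq\,d\gamma\Big|\le\Delta(u)\min(\|\varphi\|_1,\|\varphi\|_\infty)\,\|P\|$$

*for all unit $u$, all bounded $\varphi$, and all polynomials $P$ of degree at most two on $u^\perp$.*

### 6.2 Planting a Local Minimum

Let $p\le1/\varepsilon$, $|b|\le1/\varepsilon$ and $s=\tau(u\cdot x-b)$. Call the hyperplane $\{s=0\}$ *$(\varepsilon,\lambda,\tau)$-mixed* if there are $v^\circ\in\mathbb R^2$ and functions $q_\pm,Q_\pm:\mathbb R^d\to[0,1/\varepsilon]$ with the following properties.

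- **(M1)** We have $\|v^\circ\|_1\le1/\varepsilon$, and $v_1^\circ=0$ or $v_1^\circ\ge\varepsilon$. With $S=(1,\operatorname{sign}s)$, we have $\mathbb ESS^\top\succeq\varepsilon I$ and $|\mathbb E[(\Psi'(v^\circ\cdot S)-y)S]|\le\lambda$.
- **(M2)** The measures $q_\pm\gamma$ have the same mass $m\ge\varepsilon$ and the same barycenter $\bar x$.
- **(M3)** We have $\varepsilon Q_\pm(x)\le p(x)\,\mathbb E[(\Psi'(a)-y)_\pm\mid x]$ whenever $|a-v_0^\circ|\le v_1^\circ$.
- **(M4)** For $|\varphi|\le1$ supported in $[-1/\lambda,1/\lambda]$, and $P$ of degree at most two on $u^\perp$,
$$\Big|\tau\int\varphi(s)PQ_\pm\,d\gamma-\gamma_1(b)\int\varphi\int Pq_\pm\,d\gamma\Big|\le\lambda\|P\| .$$

**Proposition 2.** *For all $\varepsilon,H$ there are $A,K\ge1$ and $\lambda,\delta>0$ with the following property. Let $Kd\le L\le N/K$ and $\tau=AN/L$, and let $\{s=0\}$ be $(\varepsilon,\lambda,\tau)$-mixed. Then there is a function $0\le\rho\le K\mathbf 1\{|s|\le K\}$ such that a persistent function exists with $\mu_\rho^N$-probability at least $1-e^{-\delta L}$. It is a strictly monotone function of $w\cdot x$, for some $w$ at angle at most $1/\tau$ from $u$.*

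**Proof.** Implied constants depend only on $\varepsilon$ and $H$. We choose $B,\beta,T,A,\lambda,K$ in this order.

*The planted law.* Since $q_+\le1/\varepsilon$ and $m\ge\varepsilon$, we have $|\bar x|=O(1)$. For the same reason, a slab of small constant thickness carries at most half of the mass of $q_+\gamma$. Hence

$$\Sigma:=\int(x-\bar x)(x-\bar x)^\top q_+\,d\gamma\succeq cI .$$

Use the two frames $s^{(1)}=T+s$ and $s^{(2)}=T-s$, both with center $\bar x$. Put $r=\Psi'(v_0^\circ+v_1^\circ g(s^{(1)}))-y$. With the convention $0/0=0$, define

$$\chi_\pm(x,y)=\frac{\mathbf 1\{\pm r>0\}\,Q_\pm(x)}{p(x)\,\mathbb E[r_\pm\mid x]} .$$

By (M3), $\chi_\pm\le1/\varepsilon$. Also $\mathbb E[r\chi_\pm F(x)]=\pm\int FQ_\pm\,d\gamma$ for every $\gamma$-integrable $F$.

Let $\psi$ come from Lemma 2. Let $\psi_0\ge|\psi|$ be even, bounded and compactly supported. Set

$$\begin{aligned}w_+(s)&=(\psi_0+\psi)(T+s)+(\psi_0+\psi)(T-s),\\ w_-(s)&=\psi_0(T+s)+\psi_0(T-s)+4\|\psi\|_1\mathbf 1\{|s|\le1\},\\ \rho&=A\,\big(w_+(s)\chi_++w_-(s)\chi_-\big).\end{aligned}$$

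Then $0\le\rho=O(A)$ and $\mathbb E\rho=O(A/\tau)=O(L/N)$. Since $A=L\tau/N$, the law $\nu=\mu_\rho$ meets the bound on the marginal in Lemma 3, with $B$ independent of $T$ and $A$.

Take $\lambda$ so small that $w_\pm$ are supported in $[-1/\lambda,1/\lambda]$. For bounded integrable $\varphi$ and $\|P\|=O(1)$, (M4) gives

$$\frac NL\mathbb E_\nu[r\varphi(s)P]=\gamma_1(b)\sum_\pm\pm\int w_\pm\varphi\int Pq_\pm\,d\gamma+O\Big(\frac{\|\varphi\|_1}A+\Big(\lambda+\frac LN\Big)\|\varphi\|_\infty\Big).\tag{6}$$

The first error term comes from the summand $1$ in $1+\rho$. The term $L/N$ comes from normalization.

*Conditions (4) and (5).* Apply (6) to the terms of (3) for the first frame. Their coefficients are $O(\omega(T+s))$. So, up to an error that vanishes as $T\to\infty$, only the first summands of $w_\pm$ matter. Apart from the factor $\gamma_1(b)$, these contribute as follows.

- Terms free of $x'$ are integrated against $m\psi$, because the masses agree. By Lemma 2, they give zero in the gradient and at least $m|\alpha|^2$ in the Hessian.
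- Terms linear in $x'$ give zero, because both barycenters are $\bar x$.
- In the quadratic terms $\psi_0$ drops out, because $J$ and $\tilde J$ are odd. They give at least $\xi^\top\Sigma\xi+\xi'^\top\Sigma\xi'$.

The second frame is symmetric. We may thus fix $B$ depending only on $\varepsilon,H$, then fix $\beta$ as in Lemma 3, and obtain (4) for both frames by taking $T,A,1/\lambda,K$ large in turn.

The laws $\nu$ and $\mu$ differ by $O(L/N)$ in total variation. Outside a set of probability $O(T/\tau)$, we have $\operatorname{sign}s^{(1)}=\operatorname{sign}s=-\operatorname{sign}s^{(2)}$. So (M1) gives (5) for the first frame, and also for the second if $v_1^\circ=0$.

*The sign of the output weight.* If $v_1^\circ\ge\varepsilon$, apply case (i) of Lemma 3 to the first frame.

Suppose that $v_1^\circ=0$. Let $D(s)=g(T+s)+g(T-s)$. Then $0\le D\le2$ and $\int D=4T$. For large $T$ we have $D\ge1$ on $[-1,1]$, and therefore

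$$\int(w_+-w_-)D\le4\|\psi\|_1-8\|\psi\|_1<0 .$$

Write $r_n=r(x_n,y_n)$ and $D_n=D(s(x_n))$. By (6), $\sum_nr_nD_n$ has mean at most $-2cL$, where $c>0$ depends only on $\varepsilon,H$. Both this sum and $\sum_nD_n$ have bounded summands and variance $O(TL)$. By (M1) and the inequalities of Bernstein and Hoeffding, outside an event of probability exponentially small in $L$,

$$\sum_nr_nD_n\le-cL,\qquad \sum_nD_n=O(TL),\qquad |\bar r|\le3\lambda,\quad\text{where }\bar r=\frac1N\sum_nr_n .$$

Since $\hat y-y_n=r_n-\bar r$, we get $\sum_n(\hat y-y_n)D_n<0$ for small $\lambda$. So at least one of the two frames satisfies condition (ii), and Lemma 3 applies to it.

In both cases we add the exceptional probabilities, decrease $\delta$ and enlarge $K$. The resulting function is strictly increasing in $z_1$. The gradient of $z_1$ is $\pm\tau(1+\alpha_{11})u+\xi$ with $|\theta|\le1/4$, which gives the bound on the angle. ∎

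### 6.3 Proof of Theorem 1

Part (a) follows from Proposition 1. For (b), put $p_\pm(x)=p(x)\,\mathbb P(y=\mp1\mid x)$ and $\Omega_\pm=\{p_\pm>0\}$.

*Non-separable slices.* Let $O_\pm$ be the set of $x$ such that $x+\zeta$ and $x-\zeta$ both lie in $\Omega_\pm$ for a positive measure of $\zeta$. This set is open, because a convolution of indicators is lower semicontinuous. It contains the density points of $\Omega_\pm$, and it lies in the convex set $\Omega_+\cup\Omega_-$.

Suppose that $O_+\cap\Omega_-$ and $O_-\cap\Omega_+$ are both null. Then $O_\pm=\Omega_\pm$ up to null sets. It follows that each $O_\pm$ is closed under midpoints, hence convex, and that the two are disjoint. A half-space then separates them, and the problem is linear.

So we may assume, by symmetry, that a positive measure of pairs $(x,\zeta)$ satisfy $x\in\Omega_-$ and $x\pm\zeta\in\Omega_+$. Draw $x\sim\gamma$. Independently, draw a uniform unit vector $u$ and then a standard Gaussian $\zeta\in u^\perp$. As $d\ge2$, the pair $(x,\zeta)$ has an almost everywhere positive density. Now condition on $u$ and $b=u\cdot x$. We find a direction $u$, and a positive measure of $b$, for which the slice $\{u\cdot x=b\}$ contains a positive measure of such triples $x,x\pm\zeta$.

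No half-space of such a slice separates $\Omega_+$ from $\Omega_-$ up to null sets. Indicators of half-spaces form a compact subset of $L^1(\gamma)$. So the functions $p_\pm(bu+\cdot)$ on $u^\perp$ satisfy the hypothesis of Lemma 5 with some positive constant. Discarding a null set, we may assume that $b$ is a Lebesgue point of both maps $b\mapsto p_\pm(bu+\cdot)$, which take values in the Gaussian $L^2$ space of $u^\perp$.

*These slices are mixed.* Let $q_\pm$ come from Lemma 5, viewed as functions of the projection $x_\perp$ of $x$ on $u^\perp$. This gives (M2). Put

$$Q_\pm(x)=p_\pm(x)\,\frac{q_\pm(x_\perp)}{p_\pm(bu+x_\perp)}\le p_\pm(x).$$

By the Lebesgue property, for every $\lambda$, (M4) holds once $\tau$ is large.

The same property shows that both labels have positive probability on each side of the hyperplane. So $\mathbb E\,\ell(v\cdot S,y)$ has a finite minimizer $v^\circ$. Orient the hyperplane so that $v_1^\circ\ge0$. This gives (M1). Finally, (M3) holds because $\tanh a-y$ has sign $-y$ and modulus at least $1-\tanh\|v^\circ\|_1$.

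All of this holds with some $\varepsilon(b)>0$ that does not depend on $\lambda$ or $\tau$. There are uncountably many such $b$, so one $\varepsilon$ serves infinitely many of them.

*Removing the planting.* Take the constants of Proposition 2 for this $\varepsilon$, and let $\Lambda=2K^2/\varepsilon$. Fix $L\ge\max(Kd,L_0)$, and fix $\lceil e^{\Lambda^2L}\rceil$ of these parallel hyperplanes. For large $N$ all are mixed at $\tau=AN/L$, and their functions $\rho_i$ have disjoint supports. Also $\rho_i\le\Lambda$ and $\mathbb E\rho_i\le\Lambda/\tau\le\Lambda L/N$. By Lemma 4, a persistent function exists with probability at least $1-e^{-c_1L}$. Since $L$ is arbitrary, the theorem follows. ∎

### 6.4 Proof of Theorem 2

*Most central hyperplanes are mixed.* Put $p_\pm=p\,\mathbb E[(\bar y-y)_\pm\mid x]\le2/\varepsilon$. By Assumption 1, Lemma 5 gives functions $q_\pm$. Take $Q_\pm=q_\pm$, $b=0$, $v_1^\circ=0$ and $\Psi'(v_0^\circ)=\bar y$. The two trivial half-spaces show that $|\bar y|\le1-\varepsilon$, so $v_0^\circ$ is bounded. Thus (M2) and (M3) hold with a constant $\varepsilon'\le1/2$ that depends only on $\varepsilon$. Take $A,K,\lambda,\delta$ from Proposition 2 for $\varepsilon'$.

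Apply Lemma 6 to the four functions $q_+$, $q_-$, $p$ and $p_+-p_-$. By Markov's inequality, all four values $\Delta(u)$ are at most $16\delta_d/\varepsilon$ on at least half of the sphere. Call these directions good.

For good $u$, take $\varphi=\operatorname{sign}$ and $P=1$. This bounds $\mathbb E\operatorname{sign}s$ and $\mathbb E[(\bar y-y)\operatorname{sign}s]$, and gives (M1) for large $d$. Next use the test function $\varphi(\tau\,\cdot)$, whose $L^1$ norm is at most $2/(\lambda\tau)$. This bounds the left side of (M4) by $O(\delta_d/\lambda+\lambda^{-3}\tau^{-2})\|P\|$. So every good direction gives an $(\varepsilon',\lambda,\tau)$-mixed hyperplane once $d$ and $\tau$ exceed a constant.

*Many slabs are nearly disjoint.* Put

$$\Lambda=\frac{2K^2}{\varepsilon'},\qquad L=\frac{d\log(N/d)}{32\Lambda^2},\qquad \tau=\frac{AN}L .\tag{7}$$

If $N/d$ is large, then $\max(Kd,L_0)\le L\le N/K$ and $\tau\ge\sqrt{N/d}$.

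Call $u,u'$ *separated* if $|u\pm u'|\ge\tau^{-1/2}$ for both signs. The directions not separated from a given $u$ form two caps of total measure at most $\tau^{-(d-1)/2}$. So a maximal family of separated good directions has at least

$$\tfrac12\tau^{(d-1)/2}\ge\tfrac12(N/d)^{d/8}=\tfrac12e^{4\Lambda^2L}$$

members. For separated $u,u'$,

$$\text{the density of }(\tau u\cdot x,\ \tau u'\cdot x)\text{ under }\gamma\text{ is at most }\tau^{-3/2}.\tag{8}$$

Their planting functions therefore satisfy $\mathbb E\rho\rho'=O(\tau^{-3/2})$. This is at most $c_1L/N=c_1A/\tau$ when $N/d$ is large. The other two hypotheses of Lemma 4 hold as in Section 6.3.

Form $\lceil e^{c_1L/2}\rceil$ disjoint groups of $\lceil e^{\Lambda^2L}\rceil$ directions, and apply Lemma 4 to each group. With probability at least $1-2e^{-c_1L/2}$, every group yields a persistent function. These functions are distinct, because their gradients lie within angle $1/\tau$ of separated lines. By (7), the count and the probability have the stated form. ∎

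## 7 Conclusion

For sigmoid and tanh networks, bad local minima at arbitrary width are a feature of typical samples. In classification they are absent only for linear problems, and in high dimension they appear after a linear number of samples. An explanation of why wide networks train well must therefore say why training avoids them. It would be interesting to find the critical ratio $N/d$ for random labels, and to treat unbounded smooth activations.

## Appendix A. Proof of Proposition 1

Since $d_h\ge N$, there is $\mathbf c_h\ne0$ such that $\mathbf c_h\cdot t_h(x_n)$ does not depend on $n$. Pick $j_h$ with $c_{h,j_h}\ne0$, and put $j_{H+1}=1$. For each $h\le H$, add $\eta_h\mathbf c_h^\top$ to row $j_{h+1}$ of $W_{h+1}$, and compensate in the bias. No pre-activation on the sample changes. So for small $\eta$ the new point is again a local minimum.

The gradient with respect to the bias and weights of first-layer neuron $j_1$ is a polynomial in $\eta$, and it vanishes identically. Its coefficient of $\eta_1\cdots\eta_H$ is

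$$\prod_hc_{h,j_h}\cdot\sum_na_nr_n(1,x_n),\qquad a_n=\prod_h\big(1-t_{h,j_h}(x_n)^2\big)>0 .$$

This proves the identity. For affinely independent inputs it forces all $r_n=0$, so the minimum is global by convexity of $\ell$. In the separable logistic case, take an affine $l$ with $y_nl(x_n)>0$ for all $n$. Since $r_n$ has sign $-y_n$, we get $\sum_na_nr_nl(x_n)<0$, a contradiction. ∎

## Appendix B. Proof of Theorem 3 and Corollary 1

Orient the hyperplanes so that $v_j^\circ\ge\varepsilon$ for $j\ge1$. Let $\tau=AN/L$. Take separated directions $u_1',\dots,u_k'$ with $|u_j'-u_j|\le\delta_0$. Use the frames $s^{(j)}=\tau(u_j'\cdot x-b_j)$ with center $0$, and define $r$ as in Lemma 3. The noise assumption bounds $\mathbb E[r_\pm\mid x]$ from below. So

$$\rho=A\sum_j\sum_\pm\psi(s^{(j)})_\pm\,\frac{\mathbf 1\{\pm r>0\}}{\mathbb E[r_\pm\mid x]}$$

satisfies $\rho=O(A)$, $\mathbb E\rho=O(L/N)$ and $\mathbb E[r\rho\mid x]=A\sum_j\psi(s^{(j)})$.

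Let $\varphi(s^{(j)})P$ be a term of (3). For $i\ne j$, Cauchy–Schwarz and (8) give

$$\int\big|\psi(s^{(i)})\varphi(s^{(j)})P\big|\,d\gamma=O(\tau^{-3/4}\tau^{-1/2}).$$

Since $s^{(j)}$ and $P$ are independent under $\gamma$, we obtain

$$\frac NL\mathbb E_{\mu_\rho}[r\varphi(s^{(j)})P]=\gamma_1(b_j)\int\psi\varphi\int P\,d\gamma+O\big(A^{-1}+\tau^{-1/4}+L/N\big).$$

By (3) and Lemma 2, the main terms give zero gradient and a Hessian at least $\gamma_1(b_j)I$. Fix $B=B(\varepsilon,k)$ and a small $\beta\le\varepsilon/2$. Then (4) holds when $A$ and $N/L$ are large.

The signs of the new frames differ from those in $S$ with a probability that tends to zero with $\delta_0$, uniformly in $d$. As $v^\circ$ minimizes the risk, (5) holds for small $\delta_0$ and $L/N$. Case (i) of Lemma 3 now gives a $k$-persistent $f$ with planted probability at least $1-e^{-\delta L}$. Its neurons are within $O(\tau^{-1/2})$ of $\operatorname{sign}s^{(j)}$ in $L^2(\gamma)$. So $\|f-v^\circ\cdot S\|\le\varepsilon$ for small $\delta_0$ and large $\tau$.

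Take $\Lambda$ a large multiple of $A$, take $L$ as in (7), and let $M=\lceil e^{\Lambda^2L}\rceil$. A cap of radius $\delta_0$ has measure at least $(\delta_0/3)^d$. For large $N/d$ this exceeds $kM\tau^{-(d-1)/2}$. We can thus choose $M$ tuples $(u_j')$ greedily, with all $kM$ directions separated. By (8), Lemma 4 applies, and Theorem 3 follows.

For the corollary, the Bayes predictor is bounded and $\ell$ is 2-Lipschitz in $f$. Indicators of half-spaces span a dense subspace of $L^2(\gamma)$, by the Cramér–Wold theorem. So finitely many hyperplanes achieve an optimal risk below $R$. We may take them pairwise non-parallel, so that the entries of $S$ are linearly independent for all offsets.

Send all offsets to infinity. The optimal risk varies continuously. It tends to the risk of the best constant, because $\ell\ge0$ and $S$ is constant outside a set of vanishing probability. So it equals $R$ for some offsets. Discard the hyperplanes with zero coefficient. The rest are $\varepsilon$-regular for all small $\varepsilon$, and Theorem 3 applies. ∎

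## Appendix C. Proof of Lemma 1

By convexity of $\ell$,

$$E(\Theta')-E(\Theta)\ge\sum_nr_n\big(f_{\Theta'}(x_n)-f(x_n)\big)=\sum_nr_nf_{\Theta'}(x_n)$$

whenever $f_\Theta=f$. It suffices to make the right side non-negative near $\Theta$.

If $H=1$, let every neuron copy some $g_j$, using each $g_j$ at least once, and split $v_j$ into positive parts. Near this point each neuron has a positive output weight and a non-negative inner product with the residuals. This gives the claim.

Now let $k=1$. Let all neurons of layer $h$ copy neuron $h$ of the chain, with each weight after the first layer spread equally over the incoming edges. For $h\ge2$, write each row of $W_h$ as its sum times a vector whose entries sum to one. Let $\pi$ collect these vectors. Let $\vartheta_{h,i}$ be the row sum and bias of hidden neuron $(h,i)$, or its weights and bias if $h=1$. With the output bias $v_0'$ and output row sum $v_1'>0$, these are local coordinates, and

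$$\sum_nr_nf_{\Theta'}(x_n)=v_1'\,\Gamma(\pi,\vartheta)$$

for a smooth function $\Gamma$.

At the unperturbed value $\vartheta^*$, all neurons compute the values of the chain, whatever $\pi$ is. The derivative of $\Gamma$ in $\vartheta_{h,i}$ is then a scalar multiple of the corresponding derivative for the chain. So $\Gamma(\pi,\vartheta^*)=0$ and $\nabla_\vartheta\Gamma(\pi,\vartheta^*)=0$ for all $\pi$.

At uniform $\pi$, each layer sees only the average of the previous one. Write $\vartheta_{h,i}-\vartheta_h^*=\bar\eta_h+\eta_{h,i}$ with $\sum_i\eta_{h,i}=0$. The terms linear in the $\eta_{h,i}$ cancel in each average. So the second-order part of $\Gamma$ is

$$\Gamma_0(\bar\eta)+\sum_h\frac1{d_h}\sum_i\Gamma_h(\eta_{h,i}),\qquad \Gamma_h(\eta)=\frac12\sum_nr_n\frac{\partial t_H}{\partial t_h}\sigma''(z_h)\big(\eta\cdot(t_{h-1},1)\big)^2 .$$

Here $\Gamma_0$ is the second-order part for the chain, and chain quantities are evaluated at $t_0=x_n$. None of these forms depends on the widths. The paired chain is the case where all $d_h=2$, so all the forms are positive definite. Hence $\nabla_\vartheta^2\Gamma\succ0$ at our point and in a neighborhood of it. Taylor's theorem gives $\Gamma\ge0$ nearby.

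It remains to prove sub-optimality. The Hessian hypothesis implies that the residual vector is non-zero. Steep chains approximate multiples of the functions $\operatorname{sign}(w\cdot x-b)$, and these span $\mathbb R^N$ on distinct inputs. So some chain output $\tilde g$ is not orthogonal to the residuals. A network with widths above $k$ computes $f+a\tilde g$, which has smaller loss for a suitable small $a$. ∎

## Appendix D. Proof of Lemma 2

At $\alpha=0$ we have $t_0=s$ and $t_h=\sigma(t_{h-1})$. We first show, by induction on $H$, that $t_0,\dots,t_H$ are algebraically independent.

Suppose that $\sum_js^jP_j(t_1,\dots,t_H)=0$. For complex $s$ with large real part, $t_1$ is close to $1$. So $t_1,\dots,t_H$ are holomorphic and $i\pi$-periodic there, and the identity extends. Replace $s$ by $s+i\pi n$ for all integers $n$. This shows that each $P_j(t_1,\dots,t_H)$ vanishes for $t_1$ in an interval, and hence for all real $t_1$. By induction, $P_j=0$.

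Now suppose that the lemma fails. The matrices $\int\psi\nabla_\alpha^2G$, taken over $\psi$ with $\int\psi\nabla_\alpha G=0$, form a subspace that misses the positive definite cone. By separation, some non-zero $Y\succeq0$ is orthogonal to this subspace. Then $\langle Y,\nabla_\alpha^2G\rangle$ is a linear combination of the entries of $\nabla_\alpha G$. The output $t_H$ is an affine function of $G$ with coefficients depending only on $\alpha$. So $\langle Y,\nabla_\alpha^2t_H\rangle$ lies in the span $V$ of $1$, $t_H$ and the entries of $\nabla_\alpha t_H$.

Put $\Pi_h=\prod_{i=h}^H(1-t_i^2)$. Then $V$ is spanned by $1$, $t_H$, and all $\Pi_h$ and $\Pi_ht_{h-1}$. Let dots denote derivatives at $0$ in a direction $\alpha$. With $\dot t_0=\ddot t_0=0$, we have

$$\dot z_h=\dot t_{h-1}+\alpha_{h1}t_{h-1}+\alpha_{h2},\qquad \dot e_h=\alpha_{h3}t_{h-1}+\alpha_{h4},\qquad \dot t_h=(1-t_h^2)\dot z_h,$$

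$$\ddot t_h=(1-t_h^2)\big[\ddot t_{h-1}+2\alpha_{h1}\dot t_{h-1}-2t_h(\dot z_h^2+\dot e_h^2)\big].$$

Moreover $\Pi_h\dot t_{h-1}=\sum_{i<h}\Pi_i(\alpha_{i1}t_{i-1}+\alpha_{i2})$ lies in $V$. Therefore

$$\ddot t_H\equiv-2\sum_h\Pi_ht_h(\dot z_h^2+\dot e_h^2)\pmod V .$$

Write $Y$ as a sum of matrices $\alpha\alpha^\top$. Let $R_h$ be the corresponding sum of the terms $\dot z_h^2+\dot e_h^2$, which is a polynomial in $t_0,\dots,t_{h-1}$. For some affine functions $l_h$ we get

$$l_{H+1}(t_H)+\sum_{h=1}^H\Pi_h\big(l_h(t_{h-1})+t_hR_h\big)=0 .$$

By algebraic independence this is an identity of polynomials. Setting $t_H=\pm1$ gives $l_{H+1}=0$. After division by $1-t_H^2$, the coefficient of $t_H$ gives $R_H=0$. What remains is an identity of the same form with $H-1$ in place of $H$. So all $R_h$ vanish.

Hence $\dot z_h=\dot e_h=0$ for all $h$ and for each $\alpha$ in the decomposition. Then all $\dot t_h=0$, and so $\alpha=0$. This contradicts $Y\ne0$. ∎

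## Appendix E. Proof of Lemma 3

Constants $C,c$ depend only on $B,H,k$. For $\mathbf r\in\mathbb R^N$ put $\Phi_j(\theta;\mathbf r)=\sum_nr_nG_j(x_n;\theta)$. Let $\mathbf r^\circ=(r(x_n,y_n))_n$.

### E.1 Uniform Estimates

Fix a frame, drop its index, and write $s_n=s(x_n)$. We find $\kappa\in(0,1/4]$, depending only on $B,H$, with the following property. For $\beta\le\kappa$ and large $K$, outside an event of probability exponentially small in $L$:

- **(T1)** $\sum_n|G(x_n;\theta)-\operatorname{sign}s_n|\le CL$ for $|\theta|\le\kappa$.
- **(T2)** $|\nabla\Phi(0;\mathbf r)|\le C\beta L$ whenever $\|\mathbf r-\mathbf r^\circ\|_\infty\le\beta$.
- **(T3)** $\nabla^2\Phi(\theta;\mathbf r')\succeq\frac L{2B}I$ whenever $|\theta|\le\kappa$, $\|\mathbf r'\|_\infty\le B$, and $|\mathbf r'-\mathbf r|^2\le\kappa^2L$ for some $\mathbf r$ as in (T2).

Under $\gamma$, the variable $s$ has density at most $1/\tau$ and is independent of $x'$. So for $F(s,x')\ge0$,

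$$N\,\mathbb E_\nu F\le BL\int\mathbb E_{x'}F(s,x')\,ds,\tag{9}$$

where $\mathbb E_{x'}$ is the Gaussian expectation. The exponential Markov inequality then gives

$$\mathbb P\Big(\sum_nF(s_n,x_n')\ge aL+BL\int\mathbb E_{x'}(e^F-1)\,ds\Big)\le e^{-aL}.\tag{10}$$

Taking $F=\omega$, we may assume $\sum_n\omega(s_n)\le CL$.

*The center of the ball.* Fix a unit vector $\eta$, and let $X$ be $r\nabla G[\eta]$ or $r\nabla^2G[\eta,\eta]$ at $\theta=0$. By (2) and (9), $N\mathbb E_\nu|X|^j\le j!\,C^jL$ for $j\ge2$. By Bernstein's inequality, the sample sum of $X$ is within $aL$ of its mean with probability at least $1-2e^{-ca^2L}$, for $a\le1$. Take a union bound over a $\frac14$-net of at most $9^{2d+4H}$ directions. Since $L\ge Kd$, (4) gives

$$|\nabla\Phi(0;\mathbf r^\circ)|\le2\beta L,\qquad \nabla^2\Phi(0;\mathbf r^\circ)\succeq\frac{3L}{4B}I .\tag{11}$$

*Samples with large projections.* For $R\ge1$ and $|\zeta|\le2$ let

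$$F_\zeta=\tfrac1{16}\big(|\zeta\cdot x'|-R(1+|s|)\big)_+^2 .$$

Under $\gamma$, the variable $\zeta\cdot x'$ is Gaussian with variance at most $4$ and mean at most $2B$ in modulus. So the integral in (10) tends to zero as $R\to\infty$, uniformly in $\zeta$ and $d$. Given $a\in(0,1)$, choose $R$ so that this integral is at most $a/B$.

The unit ball lies in the convex hull of $5^d$ points of norm $2$, and $F_\zeta$ is convex in $\zeta$. So with probability at least $1-5^de^{-aL}$,

$$\sum_nF_\zeta(s_n,x_n')\le2aL\qquad\text{for all }|\zeta|\le1 .\tag{12}$$

*The whole ball.* Take $|\theta|\le\kappa$ and $|\eta|=1$. Let $M_n$ be the largest value of $|\zeta\cdot x_n'|$ over the four $u^\perp$-components $\zeta$ of $\theta/\kappa$ and $\eta$. Call $n$ *exceptional* if $M_n>2R(1+|s_n|)$.

For exceptional $n$ we have $M_n\ge1$ and $|\eta|_{x_n}\le3M_n$. By (12), the sum of $M_n^2$ over these $n$ is at most $512aL$.

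For the other $n$ we have $|\eta|_{x_n}\le5R(1+|s_n|)$ and $|\theta|_{x_n}\le5\kappa R(1+|s_n|)$. So (2) applies on the segment from $0$ to $\theta$ if $\kappa\le1/(20R)$.

Use (1) for exceptional $n$ and (2) for the rest. This gives (T1). It also gives $\sum_n|\nabla G(x_n;0)[\eta]|\le CRL$, which with (11) gives (T2). Finally, for $\mathbf r'$ as in (T3),

$$\begin{aligned}\big|\big(\nabla^2\Phi(\theta;\mathbf r')-\nabla^2\Phi(0;\mathbf r^\circ)\big)[\eta,\eta]\big|&\le CaL+CR^3\sum_n\omega(s_n)\big(\kappa+|r_n'-r_n^\circ|\big)\\&\le C(a+R^3\kappa)L .\end{aligned}$$

The last step uses $\beta\le\kappa$ and Cauchy–Schwarz. The constant here does not depend on $a,R,\kappa$. Choose $a$, then $R$, then $\kappa$, so that the bound is at most $L/(4B)$. With (11), this proves (T3).

### E.2 Existence of the Minimum

Assume (T1)–(T3) for all frames. The inputs are almost surely distinct. By Hoeffding's inequality, we may also assume that the sample averages in (5) obey the same bounds up to a factor of two.

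Consider the functions $v_0+\sum_jv_jG_j(\cdot\,;\theta_j)$ with $|\theta_j|\le\kappa$. For fixed $\theta_j$, the loss divided by $N$ is convex in $v$. Take $K\ge\beta^{-2}$. By (T1), the gradient of this function at $v^\circ$ is $O(\beta^2)$, and its Hessian is at least $cI$ within distance one of $v^\circ$. So every $v$ that does at least as well as $v^\circ$ satisfies $\|v-v^\circ\|_1\le C\beta^2\le\beta$.

Impose the constraints $v_j\ge0$ for $j\ge1$. Under (i) or (ii), $v^\circ$ satisfies them. By compactness there is a minimizer $f^*$ over the whole family, and a minimizer $f^0$ among those with all $\theta_j=0$. Their coefficients are within $\beta$ of $v^\circ$. Hence their residuals $\mathbf r^*,\mathbf r^0$ are bounded by $B$, and $\|\mathbf r^0-\mathbf r^\circ\|_\infty\le\beta$.

The coefficients $v_j$, $j\ge1$, of $f^0$ are positive. This is clear in case (i). In case (ii), $f^0$ would otherwise be the best constant, whose residuals are $\hat y-y_n$, and increasing $v_1$ would lower the loss. Therefore $\sum_nr_n^0=0$ and $\Phi_j(0;\mathbf r^0)=0$. By (T2) and (T3),

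$$\Phi_j(\theta;\mathbf r^0)\ge\frac L{4B}|\theta|^2-C\beta L|\theta|\ge\frac L{8B}|\theta|^2-C\beta^2L .$$

The function $\Psi$ is strongly convex on $[-B,B]$. Comparing the losses of $f^*$ and $f^0$ gives

$$0\ge\sum_{j\ge1}v_j^*\,\Phi_j(\theta_j^*;\mathbf r^0)+c\sum_n\big(f^*(x_n)-f^0(x_n)\big)^2 .$$

In case (ii), $v_1^*=0$ would force $f^*=f^0$ on the sample. This is impossible, since $f^0$ is not constant there. So in both cases the $v_j^*$, $j\ge1$, are positive and bounded, with bounded ratios. The last two displays now give

$$|\theta_j^*|\le C\beta,\qquad |\mathbf r^*-\mathbf r^0|^2\le C\beta^2L .$$

For small $\beta$, no constraint is active at $f^*$. Hence $\sum_nr_n^*=0$, and $\Phi_j(\cdot\,;\mathbf r^*)$ has value and gradient zero at $\theta_j^*$. By (T3), this function has positive definite Hessian on the whole ball. It is invariant under changing the signs of all $e_h$, so its unique critical point $\theta_j^*$ is a chain.

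Finally, $\sum_nr_n^*t_H(x_n)$ equals $\Phi_j(\cdot\,;\mathbf r^*)$ times a smooth positive function. So $f^*$ satisfies the hypotheses of Lemma 1. ∎

## Appendix F. Proof of Lemma 4

We use the following theorem of Boucheron, Lugosi and Massart [19]. Let $Y\ge0$ be a function of independent variables, and let $Y^{(n)}$ not depend on the $n$-th one. If $0\le Y-Y^{(n)}\le1$ and $\sum_n(Y-Y^{(n)})\le Y$, then

$$\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp\Big(-\frac{t^2}{2\mathbb EY+2t/3}\Big).$$

Write $\rho_{in}=\rho_i(x_n,y_n)$. Let $Z_i=\prod_n\frac{1+\rho_{in}}{1+\mathbb E\rho_i}$ be the density of $\mu_{\rho_i}^N$, and let $Z=\frac1M\sum_iZ_i$. Then $\mathbb EZ=1$ and $\mathbb EZ_iZ_j\le\exp(N\,\mathbb E\rho_i\rho_j)$. So

$$\mathbb EZ^2\le e^{\Lambda^2L}/M+e^{c_1L}\le2e^{c_1L}.$$

By the Paley–Zygmund inequality, $\mathbb P(Z\ge\frac12)\ge\frac18e^{-c_1L}$.

Next put

$$F=\log(Me^{\Lambda L}Z)=\log\sum_ia_i\prod_n(1+\rho_{in}),\qquad a_i=e^{\Lambda L}(1+\mathbb E\rho_i)^{-N}\ge1 .$$

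Define $F^{(n)}$ by omitting the $n$-th factor. Then $0\le F-F^{(n)}\le\Lambda$. Let $\pi_i$ be the share of the $i$-th term in the sum. By Jensen's inequality,

$$\sum_n(F-F^{(n)})=-\sum_n\log\sum_i\frac{\pi_i}{1+\rho_{in}}\le\sum_i\pi_i\log\prod_n(1+\rho_{in})\le F .$$

So the quoted theorem applies to $F/\Lambda$. Also $\mathbb EF\le\log M+\Lambda L\le3\Lambda^2L$. Hence the event $\mathcal G=\{|F-\mathbb EF|<\delta L/8\}$ has probability at least $1-2e^{-c_2L}$, where $c_2=c_2(\Lambda,\delta)>0$.

Take $c_1=\frac12\min(c_2,\delta,1)$. For large $L$, the event $\mathcal G$ meets $\{Z\ge\frac12\}$. Therefore $Z\ge\frac12e^{-\delta L/4}$ everywhere on $\mathcal G$. Let $\mathcal B$ be the event that no $\mathcal E_i$ occurs. Then $\mathbb E[Z\mathbf 1_{\mathcal B}]\le e^{-\delta L}$, and so, for large $L$,

$$\mathbb P(\mathcal B)\le2e^{-c_2L}+2e^{-3\delta L/4}\le e^{-c_1L}.\qquad∎$$

## Appendix G. Proof of Lemmas 5 and 6

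**Lemma 5.** The pairs $0\le q_\pm\le p_\pm$ form a weakly compact convex subset of $L^2(\gamma)^2$. Let $l$ range over affine functions. By the minimax theorem,

$$\max_{q_\pm}\inf_l\int\big[q_+(1-l)+q_-(1+l)\big]d\gamma=\inf_l\int\big[p_+(1-l)_++p_-(1+l)_+\big]d\gamma .$$

The right side is at least $\varepsilon$, by the hypothesis with $U=\{l\le0\}$. At a maximizer the infimum is finite, so $\int(q_+-q_-)l\,d\gamma=0$ for all $l$. The value is then $\int(q_++q_-)\,d\gamma\ge\varepsilon$. ∎

**Lemma 6.** Let $\mathrm{He}_j$ be the orthonormal Hermite polynomials, and write $\varphi=\sum_j\hat\varphi_j\mathrm{He}_j$. Then $|\hat\varphi_j|\le\|\varphi\|_\infty$. Also $|\hat\varphi_j|\le\|\varphi\|_1$, because $|\mathrm{He}_j\gamma_1|\le1$ by Cramér's inequality.

Let $\mathcal P_{u,j}$ be the orthogonal projection on the functions $\mathrm{He}_j(u\cdot x)P$, with $P$ of degree at most two on $u^\perp$. Expanding $\varphi$ gives the claimed inequality with

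$$\Delta(u)=\sum_{j\ge1}\|\mathcal P_{u,j}q\| .$$

Represent the degree-$i$ Hermite component of $q$ isometrically by a symmetric $i$-tensor $T_i$. In an orthonormal basis containing $u$, the projection $\mathcal P_{u,j}$ keeps those entries of $T_j,T_{j+1},T_{j+2}$ that have exactly $j$ indices along $u$. Hence

$$\|\mathcal P_{u,j}q\|^2\le\sum_{i=j}^{j+2}\binom ij\big\|T_i(u^{\otimes j},\cdot)\big\|_F^2 .$$

For independent uniform $u,u'$, the matrix $\mathbb E(uu^\top)^{\otimes j}$ has squared Frobenius norm

$$m_j(d)=\mathbb E(u\cdot u')^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{2i+d}.$$

So $\mathbb E_u\|T_i(u^{\otimes j},\cdot)\|_F^2\le m_j(d)^{1/2}\|T_i\|_F^2$, and we may take

$$\delta_d=\sum_{j\ge1}(j+2)\,m_j(d)^{1/4}.$$

This series converges for $d=21$, where $m_j=O(j^{-10})$. Each term decreases to zero as $d$ grows. By dominated convergence, $\delta_d\to0$. ∎
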